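\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\<{\langle}
\def\>{\rangle}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\SigH}{\widehat{\Sigma}_S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ptwo}{\phi^{(2)}}
\newcommand{\pfour}{\phi^{(4)}}

\begin{document}

\title{Convergence of the Newton-Stein Method:\\
{\Large A short proof via moments and averaging}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Erdogdu's theorem that the Newton-Stein method for Generalized Linear Models (GLMs) satisfies a linear-quadratic error bound. Its difficulty lies in controlling the empirical Hessian simultaneously over a ball of parameters. The original analysis does so through nets, brackets and truncation, with separate arguments for bounded and for sub-gaussian covariates. We derive both cases from two classical inequalities, each proved here in a paragraph. One bounds an even moment of a sample mean by expanding it. The other bounds a supremum by averaging along segments. The same two inequalities control the sub-sampled covariance, so no covering argument or matrix concentration theorem is needed. The resulting coefficients are slightly better than the original ones.
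\end{abstract}

\section{Introduction}

Fitting a GLM with $n$ observations and $p$ coefficients by Newton's method takes order $np^2$ operations per step. The \emph{Newton-Stein method} of Erdogdu \cite{E15} lowers this to order $np+p^2$. It replaces the Hessian by a rank-one modification of a scaled covariance estimate, which is computed only once. The main result of \cite{E15} says that, with high probability, the iterates $\hb^t$ and the minimizer $\beta_*$ satisfy
\begin{equation}\label{eq:main}
\|\hb^{t+1}-\beta_*\|_2\le \tau_1\|\hb^t-\beta_*\|_2+\tau_2\|\hb^t-\beta_*\|_2^2
\end{equation}
with deterministic coefficients $\tau_1,\tau_2$. It is stated there as Theorem 4.1 for bounded covariates and as Theorem 4.4 for sub-gaussian covariates.

Both $\hb^t$ and $\beta_*$ depend on the data, so a proof needs deviation bounds that are uniform in the parameter. These occupy most of the original analysis. We obtain them without discretizing anything. Shrinking a ball of $\reals^p$ by a factor $u$ multiplies its uniform density by $u^{-p}$. In $L^{2p}$ this costs only $u^{-1/2}$, which is integrable at $0$. As a result, moments of order $2p$ at \emph{fixed} parameters, for a process and its derivative, control the supremum of the process. This gives the following.
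\begin{itemize}
\item We prove both theorems by one self-contained argument. Every deviation bound in it comes from Lemmas \ref{lem:moment} and \ref{lem:average} and Markov's inequality.
\item For bounded covariates, the quantity $n/\log n$ in $\tau_1$ improves to $n$.
\item For sub-gaussian covariates, $n^{0.2}/\log n$ improves to $n/p^4$, and the factor $p^{1.5}$ in $\tau_2$ disappears.
\end{itemize}

Sections \ref{sec:related} and \ref{sec:notation} review earlier work and fix notation. Sections \ref{sec:glm} and \ref{sec:method} recall the model and the algorithm. The theorems are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:discussion}. Complete proofs are in the Appendix.

\subsection{Related work}\label{sec:related}

The algorithm and the theorems are due to Erdogdu \cite{E15}; see \cite{E15c,E16} for the conference and journal versions. Bounds of the form \eqref{eq:main} for sub-sampled Newton methods appear in \cite{EM15}. The proof in \cite{E15} imports two covariance theorems from \cite{V12} and then establishes four uniform deviation bounds. The two for bounded covariates use nets and Hoeffding's inequality. The two for sub-gaussian covariates use brackets, and one of them also needs a truncation argument. We replace all of this. The deterministic comparison of $[Q^t]^{-1}$ with the Hessian in Appendix \ref{app:proof} follows the outline of \cite{E15}.

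General uniform bounds for empirical Hessians have since become available. Mei, Bai and Montanari \cite[Theorem 1(b)]{MBM18} prove one by combining a net of the ball, a net of the sphere and Bernstein's inequality. Its constant grows with the confidence level, so at failure probability $p^{-2}$ the bound as stated exceeds the one in \cite[Theorem 4.1]{E15} by a factor $\sqrt{\log p}$. Another standard route goes through Rademacher averages, the contraction principle and a concentration inequality for suprema \cite{LT91}. Our proof uses neither of these routes.

The tools we do use are classical. Lemma \ref{lem:moment} is a moment form of Bernstein's inequality; for real variables, Lata{\l}a \cite{L97} gives sharp estimates of this kind. Lemma \ref{lem:average} is a form of Morrey's inequality, proved by the usual integration along segments (cf.\ \cite[Lemma 7.16]{GT01}). The closest precedent for our method is the work of Gonon et al.\ \cite[Section 2]{GGJKS}, who combine a Sobolev inequality with moment estimates to bound Monte Carlo errors uniformly. Estimating the maximum of a polynomial by a high moment, as we do for a quadratic form, is the subject of \cite{B02}. Our contribution is to show that these two lemmas, in the forms given below, supply every probabilistic estimate that the Newton-Stein theorems require.

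\subsection{Notation}\label{sec:notation}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix. For an array of any shape, $\|\cdot\|_F$ is the Euclidean norm of its entries, and for a random array, $\|Y\|_{L^q}=(\E\|Y\|_F^q)^{1/q}$. The array of all first partial derivatives of a map $W$ is $\nabla W$. Eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ are in decreasing order, and $B_p(R)$ is the closed ball of radius $R$ about the origin of $\reals^p$. A random vector $x$ has sub-gaussian norm at most $K$ if $\|\<x,v\>\|_{L^q}\le K\sqrt q$ for all $q\ge1$ and all unit vectors $v$. Throughout, $p\ge2$.

\section{Generalized Linear Models}\label{sec:glm}

Given covariates $x_i\in\reals^p$ and responses $y_i\in\reals$, the objective and its Hessian are
\[
\ell(\beta)=\frac1n\sum_{i=1}^n\big[\phi(\<x_i,\beta\>)-y_i\<x_i,\beta\>\big],
\qquad
\nabla^2\ell(\beta)=\frac1n\sum_{i=1}^n\ptwo(\<x_i,\beta\>)\,x_ix_i^T .
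\]
Here $\phi:\reals\to\reals$ is the cumulant generating function of a non-degenerate distribution, so it is smooth and $\ptwo>0$. We let $\beta_*$ be a minimizer of $\ell$, so that $\nabla\ell(\beta_*)=0$. Nothing is assumed about the responses.

\section{Newton-Stein Method}\label{sec:method}

The algorithm is motivated by the following consequence of Stein's identity \cite{S81}. It is Lemma 3.1 of \cite{E15}, and we prove it in Appendix \ref{app:stein}.

\begin{lemma}[Stein-type lemma]\label{lem:stein}
Let $z\sim\mathsf N_p(0,\Sigma)$, and let $f\in C^2(\reals)$ be bounded together with its first two derivatives. For all $v,\beta\in\reals^p$,
\[
\E\big[\<z,v\>^2f(\<z,\beta\>)\big]=\<\Sigma v,v\>\,\E f(\<z,\beta\>)+\<\Sigma v,\beta\>^2\,\E f^{(2)}(\<z,\beta\>).
\]
\end{lemma}

Choose $S\subset\{1,\dots,n\}$ of a fixed size, independently of the data, and put $\SigH=|S|^{-1}\sum_{i\in S}x_ix_i^T$. Let $Z=\zeta_r(\SigH)$ be the matrix obtained from $\SigH$ by keeping its $r$ largest eigenvalues and setting the others to $\lambda_{r+1}(\SigH)$. For $j=2,4$, let $\hmu_j(\beta)=n^{-1}\sum_{i=1}^n\phi^{(j)}(\<x_i,\beta\>)$. With unit step size, the iteration is
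\[
\hb^{t+1}=\mathcal P_{B_p(R)}\big(\hb^t-Q^t\nabla\ell(\hb^t)\big),
\]
where $\mathcal P_{B_p(R)}$ is the Euclidean projection and, with $\beta=\hb^t$,
\begin{equation}\label{eq:Q}
Q^t=\frac1{\hmu_2(\beta)}\left[Z^{-1}-\frac{\hmu_4(\beta)\,\beta\beta^T}{\hmu_2(\beta)+\hmu_4(\beta)\<Z\beta,\beta\>}\right].
\end{equation}
Multiplying out shows that
\begin{equation}\label{eq:Qinv}
[Q^t]^{-1}=\hmu_2(\beta)Z+\hmu_4(\beta)Z\beta\beta^TZ .
\end{equation}

\section{Theoretical results}\label{sec:theory}

We first collect the assumptions shared by the two theorems, and then state the theorems with explicit sample size conditions. Numerical constants are not optimized.

\subsection{Preliminaries}\label{sec:prelim}

The covariates are i.i.d.\ copies of a centered vector $x$ whose covariance is $r$-spiked:
\[
\Sigma=\sigma^2I+\sum_{i=1}^r\theta_iu_iu_i^T,\qquad \sigma>0,\quad \theta_i\ge0,\quad r<p .
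\]
The bounds $B_j=\sup|\phi^{(j)}|$ are finite for $2\le j\le5$, and $B$ is the largest of them. We put $\mu_j(\beta)=\E\phi^{(j)}(\<x,\beta\>)$ and $c_R=\min_{B_p(R)}\mu_2$, which is positive by compactness.

Let $z\sim\mathsf N_p(0,\Sigma)$ and $d_\Hh(x,z)=\sup_{h\in\Hh}|\E h(x)-\E h(z)|$. As in \cite{E15}, the departure of $x$ from normality is measured by
\[
\D(x,z)=\|\Sigma\|_2\,d_{\Hh_1}(x,z)+\|\Sigma\|_2^2R^2\,d_{\Hh_2}(x,z)+d_{\Hh_3}(x,z).
\]
The classes $\Hh_1,\Hh_2,\Hh_3$ consist respectively of the functions
\[
\ptwo(\<\cdot,\beta\>),\qquad \pfour(\<\cdot,\beta\>),\qquad \<\cdot,v\>^2\ptwo(\<\cdot,\beta\>),
\]
with $\beta\in B_p(R)$ and $\|v\|_2=1$.

Fix $t\ge1$ and $\xi>0$. The theorems are conditional on the event
\[
\Ev=\Big\{\big|\mu_2(\hb^t)+\mu_4(\hb^t)\<\Sigma\hb^t,\hb^t\>\big|>\xi,\ \ \beta_*\in B_p(R)\Big\},
\]
which is assumed to have positive probability. They involve the constant
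\[
\kappa=\frac4{c_R}\left(\frac1{\sigma^2}+\frac{B_4R^2}{\xi}\right).
\]
Each theorem specifies two error levels $\eps_0$ and $\Delta_0$, which tend to zero as $|S|$ and $n$ grow. We call the sample sizes \emph{sufficiently large} when $n\ge p$ and
\begin{equation}\label{eq:large}
3\eps_0\le\frac{\sigma^2}2,\qquad \Delta_0\le\frac{c_R}2,\qquad
(1+R^2\|\Sigma\|_2)\Delta_0+3B_4R^2\eps_0\le\frac\xi2 .
\end{equation}

\subsection{Bounded covariates}

\begin{theorem}\label{thm:bounded}
In the setting of Section \ref{sec:prelim}, suppose that $\|x\|_2\le\sqrt K$ almost surely. Let $|S|\ge\log p$, and let the sample sizes be sufficiently large for
\begin{equation}\label{eq:levelsB}
\eps_0=50K\sqrt{\frac{\log p}{|S|}},\qquad \Delta_0=71B(1+4R)(1+K^{3/2})\sqrt{\frac pn}.
\end{equation}
Then, conditionally on $\Ev$, the bound \eqref{eq:main} holds with probability at least $1-2p^{-2}/\P(\Ev)$, with
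\[
\tau_1=\kappa\D(x,z)+c_1\kappa\sqrt{\frac{p}{\min\{p|S|/\log p,\ n\}}},\qquad \tau_2=c_2\kappa .
\]
The constants $c_1,c_2$ depend only on $K$, $R$ and $B$.
\end{theorem}

Replacing $n$ by $n/\log n$ in $\tau_1$ gives Theorem 4.1 of \cite{E15}.

\begin{remark}
Our $\kappa$, including its dependence on $\sigma$, $c_R$ and $\xi$, is the value obtained in \cite[Appendix D]{E15}. The conditions \eqref{eq:large} correspond, up to constants, to the three sample size conditions imposed there. In the form with $n/\log n$, the constants $c_1,c_2$ need not depend on $B_3$ or $B_5$. Indeed, $B_3\le B_2+B_4$ by Taylor's formula. Moreover, $B_5$ enters the final bound \eqref{eq:final} only through the factor $B$ in $\Delta_0$, and $B\le\sqrt{\log n}$ for large $n$.
\end{remark}

\subsection{Sub-gaussian covariates}

\begin{theorem}\label{thm:subg}
In the setting of Section \ref{sec:prelim}, suppose that $x$ has sub-gaussian norm at most $K$. Let $|S|\ge p$, and let the sample sizes be sufficiently large for
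\begin{equation}\label{eq:levelsG}
\eps_0=4600K^2\sqrt{\frac{p}{|S|}},\qquad \Delta_0=71B(1+4R)(1+15K^3)\sqrt{\frac{p^5}n}.
\end{equation}
Then, conditionally on $\Ev$, the bound \eqref{eq:main} holds with probability at least $1-2e^{-2p}/\P(\Ev)$, with
\[
\tau_1=\kappa\D(x,z)+c_1\kappa\sqrt{\frac{p}{\min\{|S|,\ n/p^4\}}},\qquad \tau_2=c_2\kappa .
\]
The constants $c_1,c_2$ depend only on $K$, $R$ and $B$.
\end{theorem}

Theorem 4.4 of \cite{E15} assumes $p\lesssim n^{0.2}/\log n$. In that regime $p^5/n\lesssim(\log n)^{-5}$, so $\Delta_0\to0$. Also $n/p^4\gtrsim n^{0.2}(\log n)^4\ge n^{0.2}/\log n$. Hence Theorem \ref{thm:subg} contains that result, and does so without the factor $p^{1.5}$ in $\tau_2$.

\section{Discussion}\label{sec:discussion}

The probabilistic content of the Newton-Stein theorems reduces to moments of sample means at fixed parameters. The event on which we argue does not involve $t$, the starting point or the responses. On this single event, \eqref{eq:main} therefore holds at every step at which the conditions defining $\Ev$ are met.

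For sub-gaussian covariates, the power of $p$ in $\Delta_0$ comes from using Frobenius norms and a crude bound on the moments of $\|x\|_2$. This is enough to improve on \cite{E15}, but it is not optimal: at a fixed confidence level, the net argument of \cite{MBM18} gives the rate $\sqrt{p\log n/n}$ for the Hessian.

\begin{thebibliography}{GGJ+19}

\bibitem[Bar02]{B02} A.~Barvinok, \emph{Estimating maximum by moments for functions on orbits}, arXiv:math/0201020, 2002.

\bibitem[EM15]{EM15} M.~A.~Erdogdu and A.~Montanari, \emph{Convergence rates of sub-sampled Newton methods}, arXiv:1508.02810, 2015.

\bibitem[Erd15a]{E15} M.~A.~Erdogdu, \emph{Newton-Stein method: An optimization method for GLMs via Stein's lemma}, arXiv:1511.08895, 2015.

\bibitem[Erd15b]{E15c} M.~A.~Erdogdu, \emph{Newton-Stein method: A second order method for GLMs via Stein's lemma}, Advances in Neural Information Processing Systems 28, 2015.

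\bibitem[Erd16]{E16} M.~A.~Erdogdu, \emph{Newton-Stein method: An optimization method for GLMs via Stein's lemma}, J. Mach. Learn. Res. \textbf{17} (2016), no.~215, 1--52.

\bibitem[GGJ+19]{GGJKS} L.~Gonon, P.~Grohs, A.~Jentzen, D.~Kofler and D.~\v{S}i\v{s}ka, \emph{Uniform error estimates for artificial neural network approximations for heat equations}, arXiv:1911.09647, 2019.

\bibitem[GT01]{GT01} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem[Lat97]{L97} R.~Lata{\l}a, \emph{Estimation of moments of sums of independent real random variables}, Ann. Probab. \textbf{25} (1997), 1502--1513.

\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem[MBM16]{MBM18} S.~Mei, Y.~Bai and A.~Montanari, \emph{The landscape of empirical risk for non-convex losses}, arXiv:1607.06534, 2016.

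\bibitem[Ste81]{S81} C.~M.~Stein, \emph{Estimation of the mean of a multivariate normal distribution}, Ann. Statist. \textbf{9} (1981), 1135--1151.

\bibitem[Ver10]{V12} R.~Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, arXiv:1011.3027, 2010.

\end{thebibliography}

\appendix

\section{Proof of Stein-type lemma}\label{app:stein}

Gaussian integration by parts gives $\E[\<z,v\>h(z)]=\E\<\Sigma v,\nabla h(z)\>$ whenever $h$ is $C^1$ and $h,\nabla h$ grow at most polynomially. Apply it first to $h(z)=\<z,v\>f(\<z,\beta\>)$ and then to $h(z)=f^{(1)}(\<z,\beta\>)$. Omitting the argument $\<z,\beta\>$, we get
\[
\E[\<z,v\>^2f]=\<\Sigma v,v\>\E f+\<\Sigma v,\beta\>\E[\<z,v\>f^{(1)}]
=\<\Sigma v,v\>\E f+\<\Sigma v,\beta\>^2\E f^{(2)},
\]
which is Lemma \ref{lem:stein}.\qed

\section{Preliminary concentration inequalities}

The first lemma treats a single sample mean.

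\begin{lemma}[Moments]\label{lem:moment}
Let $Y_1,\dots,Y_m$ be i.i.d.\ copies of a random array $Y$, and let $1\le k\le m$ be an integer. If $\|Y\|_{L^j}\le aj$ for $j=2,4,\dots,2k$, then
\[
\Big\|\frac1m\sum_{i=1}^mY_i-\E Y\Big\|_{L^{2k}}\le26a\sqrt{\frac km}.
\]
\end{lemma}

\begin{proof}
Take an independent copy $(Y_i')$ of the sample and independent uniform signs $s_i$, and put $T=\sum_is_iY_i$. By Jensen's inequality and symmetry,
\[
\Big\|\sum_i(Y_i-\E Y)\Big\|_{L^{2k}}\le\Big\|\sum_is_i(Y_i-Y_i')\Big\|_{L^{2k}}\le2\|T\|_{L^{2k}} .
\]
Expand $\|T\|_F^{2k}=(\sum_{i,l}s_is_l\<Y_i,Y_l\>)^k$. A term has mean zero unless each index $i$ occurs an even number $2k_i$ of times. In the remaining terms use $|\<Y_i,Y_l\>|\le\|Y_i\|_F\|Y_l\|_F$ and $\E\|Y\|_F^j\le(aj)^j\le(ea)^jj!$. This gives
\[
\E\|T\|_F^{2k}\le(2k)!\sum_{k_1+\dots+k_m=k}\ \prod_{i=1}^m\frac{\E\|Y\|_F^{2k_i}}{(2k_i)!}
\le(2k)!\,(ea)^{2k}\binom{m+k-1}{k}
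\le(2kea)^{2k}\Big(\frac{2em}k\Big)^k .
\]
Take the $2k$-th root, multiply by $2/m$, and note that $4e\sqrt{2e}<26$.
\end{proof}

The second lemma moves a supremum outside the expectation.

\begin{lemma}[Averaging]\label{lem:average}
Let $W$ be a random array-valued $C^1$ map on $\reals^p$. For $0<s\le1$, with all suprema taken over $\beta\in B_p(R)$,
\[
\Big\|\sup_\beta\|W(\beta)\|_F\Big\|_{L^{2p}}\le\frac1{\sqrt s}\,\sup_\beta\|W(\beta)\|_{L^{2p}}+4R\sqrt s\,\sup_\beta\|\nabla W(\beta)\|_{L^{2p}} .
\]
\end{lemma}

\begin{proof}
Fix a realization of $W$ and a point $\beta\in B_p(R)$. Let $U$ be uniform on $B_p(R)$, and put $U_u=\beta+u(U-\beta)$ for $0<u\le1$. Integrating along the segment from $\beta$ to $U_s$,
\[
\|W(\beta)\|_F\le\|W(U_s)\|_F+2R\int_0^s\|\nabla W(U_u)\|_F\,du .
\]
The point $U_u$ is uniform on a ball of radius $uR$ inside $B_p(R)$, so its density is at most $u^{-p}$ times that of $U$. Thus, for every measurable $h\ge0$,
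\[
\E_U h(U_u)\le\big(\E_U h(U_u)^{2p}\big)^{1/(2p)}\le u^{-1/2}\big(\E_U h(U)^{2p}\big)^{1/(2p)} .
\]
Averaging the first display over $U$ therefore yields
\[
\|W(\beta)\|_F\le\frac1{\sqrt s}\big(\E_U\|W(U)\|_F^{2p}\big)^{1/(2p)}+4R\sqrt s\,\big(\E_U\|\nabla W(U)\|_F^{2p}\big)^{1/(2p)} .
\]
The right side does not depend on $\beta$. Take the supremum over $\beta$, then the $L^{2p}$ norm over $W$, and exchange the two expectations by Fubini's theorem.
\end{proof}

We pass from moments to probabilities by Markov's inequality, in the form
\begin{equation}\label{eq:markov}
\P\big(X>e\|X\|_{L^q}\big)\le e^{-q}\qquad\text{for } X\ge0 .
\end{equation}

\section{Main lemmas}

Collect the three quantities to be averaged into one array,
\[
F(x,\beta)=\Big(\ptwo(\<x,\beta\>),\ \ \pfour(\<x,\beta\>),\ \ \ptwo(\<x,\beta\>)\,xx^T\Big).
\]
Its sample mean is $(\hmu_2(\beta),\hmu_4(\beta),\nabla^2\ell(\beta))$. All the sampling error is contained in the two random variables
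\[
\Delta=\sup_{\beta\in B_p(R)}\Big\|\frac1n\sum_{i=1}^nF(x_i,\beta)-\E F(x,\beta)\Big\|_F,
\qquad \eps=\|\SigH-\Sigma\|_2 .
\]
In the next two lemmas we assume the hypotheses of either theorem, with $\eps_0,\Delta_0$ given by \eqref{eq:levelsB} or \eqref{eq:levelsG} accordingly.

\begin{lemma}\label{lem:Delta}
We have $\P(\Delta>\Delta_0)\le e^{-2p}$.
\end{lemma}

\begin{proof}
Both $\|F\|_F$ and $\|\nabla_\beta F\|_F$ are at most
\[
B\max\{1,\|x\|_2\}\sqrt{2+\|x\|_2^4}\le2B(1+\|x\|_2^3).
\]
For $2\le j\le2p$, the $L^j$ norm of the right side is at most $BMj$, where
\[
M=1+K^{3/2}\ \ \text{(bounded case)},\qquad M=(1+15K^3)p^2\ \ \text{(sub-gaussian case)}.
\]
The bounded case is immediate. In the sub-gaussian case, the triangle inequality in $L^{3j/2}$, applied to the sum of the $p$ squared coordinates of $x$, gives $\|x\|_{L^{3j}}^2\le3jpK^2$. Hence $2\|x\|_{L^{3j}}^3\le2(3jp)^{3/2}K^3\le15K^3p^2j$, as required.

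Let $W(\beta)=n^{-1}\sum_iF(x_i,\beta)-\E F(x,\beta)$. By dominated convergence, $W$ is $C^1$ and $\nabla W$ is the centered sample mean of $\nabla_\beta F$. For each fixed $\beta$, Lemma \ref{lem:moment} with $k=p$ bounds both $\|W(\beta)\|_{L^{2p}}$ and $\|\nabla W(\beta)\|_{L^{2p}}$ by $26BM\sqrt{p/n}$. Lemma \ref{lem:average} with $s=1$ then gives
\[
\|\Delta\|_{L^{2p}}\le26BM(1+4R)\sqrt{p/n}.
\]
Since $26e<71$, the claim follows from \eqref{eq:markov}.
\end{proof}

\begin{lemma}\label{lem:eps}
We have $\P(\eps>\eps_0)\le p^{-2}$ in the bounded case, and $\P(\eps>\eps_0)\le e^{-2p}$ in the sub-gaussian case.
\end{lemma}

\begin{proof}
Condition on $S$. In the bounded case $\|xx^T\|_F\le K$. Lemma \ref{lem:moment} with $a=K/2$ and $k=\lceil\log p\rceil\le2\log p$ gives $\|\eps\|_{L^{2k}}\le13K\sqrt{2\log p/|S|}$. Now use \eqref{eq:markov} and $13e\sqrt2<50$.

In the sub-gaussian case, let $W(v)=\<(\SigH-\Sigma)v,v\>$. On $B_p(1)$ we have $\sup|W|=\eps$ and $\|\nabla W\|_F\le2\eps$. Moreover, $W(v)$ is the centered sample mean of $\<x,v\>^2$, whose $L^j$ norm is at most $2K^2j$. Lemma \ref{lem:average} with radius $1$ and $s=1/256$, followed by Lemma \ref{lem:moment} with $k=p$, gives
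\[
\|\eps\|_{L^{2p}}\le16\cdot52K^2\sqrt{p/|S|}+\tfrac12\|\eps\|_{L^{2p}} .
\]
All moments of $\eps$ are finite, so $\|\eps\|_{L^{2p}}\le1664K^2\sqrt{p/|S|}$. Now use \eqref{eq:markov} and $1664e<4600$.
\end{proof}

\section{Proof of main theorem}\label{app:proof}

One argument proves Theorems \ref{thm:bounded} and \ref{thm:subg}. Let $\mathcal A=\{\eps\le\eps_0,\ \Delta\le\Delta_0\}$. Since $\P(\mathcal A^c\mid\Ev)\le\P(\mathcal A^c)/\P(\Ev)$ and $e^{-2p}\le p^{-2}$, Lemmas \ref{lem:Delta} and \ref{lem:eps} show that $\mathcal A$ has the stated conditional probability. We work on $\mathcal A\cap\Ev$, and what follows is deterministic.

Put $L=\sqrt K$ in the bounded case and $L=\sqrt3K$ in the sub-gaussian case. Then $\|\<x,v\>\|_{L^3}\le L$ for unit vectors $v$, and $\sigma^2\le\|\Sigma\|_2\le L^2$. Write $\beta=\hb^t\in B_p(R)$, and omit the argument $\beta$ from $\mu_j$ and $\hmu_j$.

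\paragraph{The norm of $Q^t$.}
We have $\lambda_{r+1}(\Sigma)=\lambda_p(\Sigma)=\sigma^2$. By Weyl's inequality,
\[
\|Z-\Sigma\|_2\le\lambda_{r+1}(\SigH)-\lambda_p(\SigH)+\eps\le3\eps_0 .
\]
The conditions \eqref{eq:large} and the definition of $\Ev$ now give $\|Z\|_2\le2L^2$ and
\[
\lambda_p(Z)\ge\frac{\sigma^2}2,\qquad \hmu_2\ge\frac{c_R}2,\qquad
\big|\hmu_2+\hmu_4\<Z\beta,\beta\>\big|\ge\frac\xi2 .
\]
Thus $Q^t$ is well defined, and \eqref{eq:Q} shows that $\|Q^t\|_2\le\kappa$.

\paragraph{Comparison with the Hessian.}
Let $G=\mu_2\Sigma+\mu_4\Sigma\beta\beta^T\Sigma$ and $H(b)=\E[\ptwo(\<x,b\>)xx^T]$. Replacing the factors in \eqref{eq:Qinv} one at a time,
\begin{equation}\label{eq:one}
\big\|[Q^t]^{-1}-G\big\|_2\le3(B_2+3B_4R^2L^2)\,\eps_0+(L^2+R^2L^4)\,\Delta_0 .
\end{equation}
For a unit vector $v$, consider the function
\[
h(w)=\big(\<w,v\>^2-\<\Sigma v,v\>\big)\ptwo(\<w,\beta\>)-\<\Sigma v,\beta\>^2\pfour(\<w,\beta\>).
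\]
Then $\E h(x)=\<(H(\beta)-G)v,v\>$, whereas $\E h(z)=0$ by Lemma \ref{lem:stein}. Bounding the three terms of $\E h(x)-\E h(z)$ separately gives
\begin{equation}\label{eq:two}
\|G-H(\beta)\|_2\le\D(x,z).
\end{equation}
Finally, for $b\in B_p(R)$, inserting $H(b)$ and using H\"older's inequality gives
\begin{equation}\label{eq:three}
\|H(\beta)-\nabla^2\ell(b)\|_2\le B_3\sup_{\|v\|_2=1}\E\big[|\<x,\beta-b\>|\<x,v\>^2\big]+\Delta_0
\le B_3L^3\|\beta-b\|_2+\Delta_0 .
\end{equation}

\paragraph{The update.}
Let $d=\beta-\beta_*$. Because $\nabla\ell(\beta_*)=0$,
\[
\beta-Q^t\nabla\ell(\beta)-\beta_*=Q^t\left(\int_0^1\Big([Q^t]^{-1}-\nabla^2\ell(\beta-ud)\Big)du\right)d .
\]
On $\Ev$ we have $\beta_*\in B_p(R)$. Hence the points $\beta-ud$ lie in $B_p(R)$, and projecting onto this ball does not increase the distance to $\beta_*$. Add \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} with $b=\beta-ud$, and integrate over $u$:
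\begin{equation}\label{eq:final}
\|\hb^{t+1}-\beta_*\|_2\le\kappa\big(\D(x,z)+C_1\eps_0+C_2\Delta_0\big)\|d\|_2+\frac{\kappa B_3L^3}2\,\|d\|_2^2 ,
\end{equation}
where $C_1=3B_2+9B_4R^2L^2$ and $C_2=1+L^2+R^2L^4$. Substituting \eqref{eq:levelsB} proves Theorem \ref{thm:bounded}, and substituting \eqref{eq:levelsG} proves Theorem \ref{thm:subg}.\qed

\end{document}
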